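\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[thm]

\numberwithin{equation}{section}

\DeclareMathOperator{\ext}{ext}

\newcommand{\pu}{\mathrm{pu}}
\newcommand{\nc}{\mathrm{nc}}
\newcommand{\co}{\mathrm{co}}

\begin{document}

\title[Extreme Payoffs of a Finite Game]{Extreme Payoffs of a Finite Strategic Game:\\ A Proof by Longest Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tu and Juang proved that, in a finite strategic game, the cooperative payoff region has extreme points, that these are extreme in the noncooperative payoff region, and that every extreme point of the latter is the payoff of a pure-strategy profile. Here a point of a set is extreme if it is interior to no line segment contained in the set. We give a simpler proof, based on one observation: among the strategies that yield a given extreme payoff, any one of greatest Euclidean length is pure. The argument treats both regions at once. It needs no iteration over the players and no theorem of convex analysis.
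\end{abstract}

\maketitle


\section{Introduction}

In this paper, we simplify the proof of a basic theorem on the payoffs attainable in a finite strategic game. Pure-strategy profiles yield a finite set $S_{\pu}$ of payoff vectors, and correlated strategies yield a polytope $S_{\co}$. Independent mixing yields an intermediate set $S_{\nc}$, which need not be convex and may have a curved boundary (see \citet[Section~5]{PS} for an algebraic description). The main theorem of \citet[Theorem~3.5]{TJ} states that
\[
\varnothing\neq \ext(S_{\co})\subseteq \ext(S_{\nc})\subseteq S_{\pu},
\]
where $\ext(S)$ consists of the points of $S$ that are interior to no line segment contained in $S$.

Their proof, the only earlier one known to us, handles the three assertions by three different means. Nonemptiness is quoted from an existence result for compact sets. The first inclusion rests on $\ext(S_{\co})\subseteq S_{\pu}$, which they draw from the theorems of Krein--Milman and Milman. For the second inclusion, they split one player's strategy into a pure strategy and a renormalized remainder, show that the payoff survives the passage to the pure strategy, and repeat until no player mixes.

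We replace all three by the fact that a longest vector in a set is never the midpoint of two other vectors in that set. Applied to payoffs, this fact produces an extreme point. Applied to the strategies with a given extreme payoff, it produces a pure-strategy profile in a single step, whether or not correlation is allowed. Apart from elementary compactness, nothing is quoted. The notation is fixed in Section~\ref{sec:Basic}, and the proof is given in Section~\ref{sec:PayReg}.

The ingredients are not new. That a farthest point is extreme is classical, and moving mass between two positive entries is a standard device of linear programming. It is also standard to lift an extreme point of an \emph{affine} image to an extreme point of its fiber (see, e.g., \citet[Lemma~5.2]{OS}). The payoff function is not affine on mixed-strategy profiles, but varying a single player's strategy does trace out segments in $S_{\nc}$, and this observation is shared with the proof of \citet{TJ}. Our contribution is to notice that such variations suffice for the lifting argument, so that it delivers the whole theorem. Section~\ref{sec:examples} illustrates the argument, and Section~\ref{sec:App} applies it to social efficiency and supporting hyperplanes.


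\section{Preliminaries and Basic Properties}
\label{sec:Basic}

A \emph{finite strategic game} has players $1,\dots,n$, nonempty finite sets $A_1,\dots,A_n$ of pure strategies, and a payoff function $u\colon A\to\mathbb{R}^n$, where $A=A_1\times\dots\times A_n$. For a finite set $B$, write $\Delta(B)\subset\mathbb{R}^B$ for the set of probability vectors on $B$. The sets of \emph{mixed-strategy profiles} and of \emph{correlated strategies} are
\[
X_{\nc}=\Delta(A_1)\times\dots\times\Delta(A_n)
\quad\text{and}\quad
X_{\co}=\Delta(A).
\]
The expected payoffs of $\sigma\in X_{\nc}$ and $\varphi\in X_{\co}$ are
\begin{equation}\label{eq:payoff}
u(\sigma)=\sum_{a\in A}\sigma_1(a_1)\cdots\sigma_n(a_n)\,u(a)
\quad\text{and}\quad
u(\varphi)=\sum_{a\in A}\varphi(a)\,u(a).
\end{equation}

An element of either set is a list of probability vectors, which we call its \emph{components}. There are $n$ components in the first case and one in the second. Both sets are nonempty compact subsets of Euclidean spaces. By~\eqref{eq:payoff}, on either set $u$ is continuous, and it is affine in each component when the others are fixed. If every component of $x$ has just one positive entry, then $u(x)=u(a)$ for some $a\in A$, and we call $x$ \emph{pure}.

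The words ``longer'' and ``longest'' refer to the Euclidean norm. Since the norm is continuous, every nonempty compact set has a longest point.


\section{Payoff Regions and Their Extreme Points}
\label{sec:PayReg}

The following two definitions are those of \citet{TJ}.

\begin{Def}
The \emph{pure-payoff region} of a finite strategic game is $S_{\pu}=u(A)$. Its \emph{noncooperative payoff region} is $S_{\nc}=u(X_{\nc})$, and its \emph{cooperative payoff region} is $S_{\co}=u(X_{\co})$.
\end{Def}

Taking point masses for the $\sigma_i$ in~\eqref{eq:payoff} gives $S_{\pu}\subseteq S_{\nc}$. Taking $\varphi(a)=\sigma_1(a_1)\cdots\sigma_n(a_n)$ gives $S_{\nc}\subseteq S_{\co}$.

\begin{Def}\label{def:ext}
A point $v$ of a set $S\subseteq\mathbb{R}^n$, convex or not, is \emph{extreme} if no line segment contained in $S$ has $v$ strictly between two distinct endpoints. The extreme points of $S$ form the set $\ext(S)$.
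\end{Def}

An interior point of a segment is the midpoint of a subsegment. So $v\in S$ is extreme exactly when, for every $d\in\mathbb{R}^n$,
\begin{equation}\label{eq:ext}
v+td\in S\ \text{ for all } t\in[-1,1]
\quad\Longrightarrow\quad d=0.
\end{equation}

\begin{thm}[Tu and Juang]\label{thm:main}
In every finite strategic game,
\[
\varnothing\neq \ext(S_{\co})\subseteq \ext(S_{\nc})\subseteq S_{\pu}.
\]
\end{thm}

\begin{proof}
Let $X$ be $X_{\nc}$ or $X_{\co}$, and let $S=u(X)$. Because $\|x+h\|^2+\|x-h\|^2=2\|x\|^2+2\|h\|^2$ in any Euclidean space,
\begin{equation}\label{eq:long}
\text{one of $x+h$ and $x-h$ is longer than $x$ whenever $h\neq 0$.}
\end{equation}
Hence a longest point of the compact set $S$ is extreme, and $\ext(S)\neq\varnothing$.

Given any $v\in\ext(S)$, let $x$ be a longest point of the nonempty compact set $\{\,y\in X\mid u(y)=v\,\}$. Suppose that some component of $x$ has two positive entries, both at least $\varepsilon>0$. Let $h$ have the entries $\varepsilon$ and $-\varepsilon$ in these two places and zeros elsewhere. For $t\in[-1,1]$ we have $x+th\in X$, and since only one component varies, $u(x+th)=v+td$ for a fixed $d$. By~\eqref{eq:ext}, $d=0$. Thus $x+h$ and $x-h$ both have payoff $v$, and~\eqref{eq:long} contradicts the choice of $x$. So $x$ is pure, and $\ext(S)\subseteq S_{\pu}$.

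In particular, an extreme point of $S_{\co}$ lies in $S_{\pu}\subseteq S_{\nc}$. It is extreme in $S_{\nc}$ because every segment in $S_{\nc}$ is a segment in $S_{\co}$.
\end{proof}

\begin{Rem}
The squared length of a probability vector is the probability that two independent draws from it agree. In this sense, the proof selects a least random way of obtaining the payoff $v$, and finds that it involves no randomness at all.
\end{Rem}


\section{Examples of Extreme Payoffs}
\label{sec:examples}

Both games below are taken from \citet[Examples~4.3 and~4.2]{TJ}. The first shows why the proof has to choose among the strategies with payoff $v$.

\begin{example}
Let the payoffs of two players be given by the table
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cc}
 & a_{21} & a_{22}\\ \hline
a_{11} & (0,0) & (0,0)\\
a_{12} & (-1,-1) & (1,-1)
\end{array}
\]
The point $(0,0)$ is the unique point of $S_{\nc}$ with the largest second coordinate, so it is extreme. It is obtained exactly when player~$1$ plays $a_{11}$, while player~$2$ may use any mixture $(q,1-q)$. The squared length of this profile is $1+q^2+(1-q)^2$, which is greatest at the two pure profiles $q=0$ and $q=1$.
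\end{example}

The second game shows why information about the convex hull of $S_{\nc}$ does not account for all of its extreme points.

\begin{example}
Now let the payoffs be
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccc}
 & a_{21} & a_{22} & a_{23}\\ \hline
a_{11} & (0,2) & (0,1) & (0,0)\\
a_{12} & (3,0) & (3,2) & (2,2)
\end{array}
\]
Player~$2$ receives at most $2$. Under independent mixing, equality holds only at $(a_{11},a_{21})$ and when $a_{12}$ meets a mixture of $a_{22}$ and $a_{23}$. The points of $S_{\nc}$ at height~$2$ are therefore $(0,2)$ and those of the segment from $(2,2)$ to $(3,2)$. A segment in $S_{\nc}$ with midpoint $(2,2)$ must stay at this height, so it is a single point. Hence $(2,2)\in\ext(S_{\nc})$. On the other hand, $(2,2)$ lies between $(0,2)$ and $(3,2)$, so it is not extreme in $S_{\co}$. The proof of Theorem~\ref{thm:main} covers such points because the whole segment $\{\,u(x+th)\mid t\in[-1,1]\,\}$ lies in the region, and not just its endpoints.
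\end{example}


\section{Applications}
\label{sec:App}

\citet[Corollary~3.9 and Section~5]{TJ} combine their theorem with further results of convex analysis to study supporting hyperplanes and utilitarian welfare. Both of their conclusions follow from one more choice of a longest vector. The statement below is a form of Bauer's maximum principle.

\begin{cor}
In a finite strategic game, every continuous convex function $W\colon\mathbb{R}^n\to\mathbb{R}$ attains its maximum over $S_{\nc}$ at some extreme point of $S_{\nc}$, and hence at the payoff of a pure-strategy profile.
\end{cor}

\begin{proof}
The maximizers of $W$ over $S_{\nc}$ form a nonempty compact set. Let $v$ be a longest one. If $v\pm d\in S_{\nc}$, then $W(v+d)+W(v-d)\geq 2W(v)$, so both points are maximizers, and $d=0$ by~\eqref{eq:long}. Thus $v\in\ext(S_{\nc})$, and $v\in S_{\pu}$ by Theorem~\ref{thm:main}.
\end{proof}

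Taking $W(v)=c\cdot v$ shows that some pure-strategy profile maximizes any given weighted sum of the players' payoffs. A supporting hyperplane to $S_{\nc}$ has the form $\{\,v\mid c\cdot v=\max_{w\in S_{\nc}}c\cdot w\,\}$ with $c\neq0$, so the same choice of $W$ shows that it contains an extreme point of $S_{\nc}$.


\section{Conclusion}

In a finite strategic game, a strategy that is not pure can be perturbed in two opposite directions within one component. At an extreme payoff, both perturbations preserve the payoff, and one of them increases the length of the strategy. A longest strategy with that payoff is therefore pure. The number of components plays no role in this reasoning, which is why one argument serves for independent and correlated play alike.


\end{document}
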